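# A step size rule with polylogarithmic iteration complexity for gradient projection and the split feasibility problem in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be a convex function on $\mathbb R^d$ with Lipschitz gradient that attains its minimum over a closed convex set $C$. We construct a deterministic step size rule for the plain gradient projection method. It needs no Lipschitz constant, optimal value or line search. The iterates converge to a minimizer, and an iterate that is $\varepsilon$-optimal in value is reached within $[c(d+\log(B/\varepsilon))]^{60d}$ iterations. Here $c$ is an absolute constant, and $B\ge2$ bounds the Lipschitz constant, the initial gradient and the initial distance to the solution set. So, in fixed dimension, step sizes alone make the best value converge faster than every power of $1/n$, with no growth or regularity condition. The result applies to the CQ algorithm for split feasibility problems with finite-dimensional domain, including inconsistent problems whose least residual is attained. A regularized version converges to the solution nearest to a given point. Exact arithmetic is assumed, and the constants are too large for practical use.

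**MSC:** 90C25; 65K05; 47J25; 90C60

**Keywords:** Split feasibility problem; Gradient projection method; Self-adaptive step size; Iteration complexity

## 1 Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H$ and $K$, and let $A:H\to K$ be bounded and linear. The *split feasibility problem* (SFP) of Censor and Elfving [1] asks for
$$x^*\in C\quad\text{with}\quad Ax^*\in Q. \tag{1.1}$$
Put $g(x)=\frac12\|(I-P_Q)Ax\|^2$. This function is convex, and its gradient $\nabla g=A^*(I-P_Q)A$ is $\|A\|^2$-Lipschitz. Byrne's CQ algorithm [2] is the gradient projection method
$$x_{n+1}=P_C\bigl(x_n-\lambda_n\nabla g(x_n)\bigr),\qquad n=0,1,2,\dots, \tag{1.2}$$
with a constant step size in $(0,2/\|A\|^2)$. It gives $g(x_n)-\min_Cg=O(1/n)$ when the minimum is attained.

In [3], López et al. removed the need to know $\|A\|$ in the consistent case by using the Polyak-type step size $\lambda_n=\rho_ng(x_n)/\|\nabla g(x_n)\|^2$. In [4], Tianchai combined Xu's regularization $g_\epsilon=g+\frac\epsilon2\|\cdot\|^2$ [5] with a viscosity scheme and the step size
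$$\lambda_n=\frac{\rho_ng_{\epsilon_n}(x_n)}{\|\nabla g_{\epsilon_n}(x_n)\|^2+\|\nabla g_{\epsilon_n}(x_n)\|+\rho_ng_{\epsilon_n}(x_n)}. \tag{1.3}$$
That paper treats strong convergence and tests the method in $\mathbb R^3$ and $\mathbb R^4$, but gives no rate. It leads to a basic question: *how fast can (1.2) be made by choosing the step sizes, without knowing $\|A\|$?*

In [6], He et al. showed that the worst-case rate of Polyak's step size is of order $1/n$, already in the plane. In [7], Altschuler and Parrilo obtained the rate $O(n^{-\log_2(1+\sqrt2)})$ with the silver step sizes, and Bok and Altschuler [8] extended it to projected steps. For unconstrained problems, the recent preprints [9, 10] exceed this exponent by adaptive or random choices. All these bounds are independent of the dimension and polynomial in the accuracy.

Much better bounds are known under additional structure. In [11], Kelner et al. interlaced long and short steps recursively for a sum of a fixed number of well-conditioned functions acting on orthogonal subspaces. Their bound is polylogarithmic in the overall condition number. In [12], Davis, Drusvyatskiy and Jiang obtained local, nearly linear convergence for sufficiently smooth functions with fourth-order growth; see also [13]. The function $g$ of a general SFP has neither structure. Cutting plane methods converge linearly in fixed dimension [14], but they are not of the form (1.2).

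In this paper, we show that no additional structure is needed in fixed dimension. For every convex $g$ on $\mathbb R^d$ with Lipschitz gradient that attains its minimum over $C$, our rule gives
$$\min_{k\le n}g(x_k)-\min_Cg\le\exp\bigl(-c\,n^{1/(60d)}\bigr)\quad\text{for all large }n,$$
with an absolute constant $c>0$. Each iteration uses one value of $g$, one gradient and one projection. We know of no earlier step size rule that beats every polynomial rate on this whole class for any $d\ge2$.

The rule follows a long step by shorter steps that repair it, and it does so recursively. This idea appears in [11] and in explicit methods for stiff differential equations [15, 16]. Geometrically decreasing steps are classical for subgradient methods [17]. The new point is a bound on the depth of the recursion. We arrange that nested repairs travel in directions whose pairwise angles are at least nearly right angles, and $\mathbb R^d$ has room for only $4d$ such directions.

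## 2 Preliminaries

From now on, $C\subset\mathbb R^d$ is nonempty, closed and convex, and $g:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient, $L>0$. We write $N_C$ for the normal cone. The *slope* at $x\in C$ is
$$\sigma(x)=\operatorname{dist}\bigl(0,\nabla g(x)+N_C(x)\bigr).$$
It vanishes exactly at the minimizers of $g$ over $C$, and
$$g(x)-g(y)\le\langle\nabla g(x),x-y\rangle\le\sigma(x)\|x-y\|,\qquad x,y\in C. \tag{2.1}$$

Let $\{x_n\}$ be generated by (1.2), with $x_0\in C$ and arbitrary $\lambda_n>0$. Put $\delta_0=\|\nabla g(x_0)\|$ and
$$\delta_{n+1}=\min\Bigl\{\|\nabla g(x_{n+1})\|,\ \Bigl\|\frac{x_n-x_{n+1}}{\lambda_n}+\nabla g(x_{n+1})-\nabla g(x_n)\Bigr\|\Bigr\}.$$
Since $(x_n-x_{n+1})/\lambda_n-\nabla g(x_n)\in N_C(x_{n+1})$, these computable numbers satisfy $\sigma(x_n)\le\delta_n$.

A *stretch* is a piece $x_p,\dots,x_q$ of the sequence. Its *duration* $t$ and *quadratic length* $h$ are
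$$t=\sum_{n=p}^{q-1}\lambda_n,\qquad h=\Bigl(\sum_{n=p}^{q-1}\lambda_n^2\delta_n^2\Bigr)^{1/2}.$$

The next three lemmas are variants of known facts. We include their proofs.

**Lemma 2.1** *For all $n$ and all $z\in C$:*

(i) $\|x_{n+1}-x_n\|\le\lambda_n\sigma(x_n)$;

(ii) $\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\lambda_n(g(x_n)-g(z))+\lambda_n^2\delta_n^2$;

(iii) $\delta_{n+1}\le(1+\lambda_nL)\delta_n$;

(iv) *if $\lambda_nL\le1$, then $\delta_{n+1}\le\sigma(z)+2\|x_n-z\|/\lambda_n$, and in particular $\delta_{n+1}\le\delta_n$.*

*Proof* Write $x=x_n$, $x'=x_{n+1}$ and $\lambda=\lambda_n$. The characterization of $P_C$ and (2.1) give
$$\|x-x'\|^2+\|x'-z\|^2-\|x-z\|^2\le2\lambda\langle\nabla g(x),z-x'\rangle\le2\lambda(g(z)-g(x))+2\lambda\sigma(x)\|x-x'\|.$$
Taking $z=x$ proves (i), and completing the square proves (ii). Part (iii) follows from (i).

If $\lambda L\le1$, then $I-\lambda\nabla g$ is nonexpansive by the Baillon–Haddad theorem [18]. Hence $\delta_{n+1}\le\|x-x'\|/\lambda$, and $U=P_C(I-\lambda\nabla g)$ is nonexpansive. Applying (i) at $z$, we get
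$$\|x-Ux\|\le\|z-Uz\|+2\|x-z\|\le\lambda\sigma(z)+2\|x-z\|.$$
This proves (iv). ∎

The second lemma compares (1.2) with the proximal point method. Such comparisons are surveyed in [19]. The slope estimate in (ii) is of the type proved in [20, 21].

**Lemma 2.2** *Let $x_p,\dots,x_q$ be a stretch with duration $t$ and quadratic length $h$.*

(i) *For each $u\in C$ there is $z\in C$ with $\sigma(z)\le\sigma(u)$ and $\|x_q-z\|\le\|x_p-u\|+h$. Moreover,*
$$\|x_q-u\|\le\|x_p-u\|+h+t\sigma(u). \tag{2.2}$$

(ii) *If $q>p$, there is $z\in C$, called the shadow of the stretch, such that*
$$\|x_q-z\|\le h,\qquad t\sigma(z)^2\le g(x_p)-g(z),\qquad\sigma(z)\le\sigma(w)+\frac{\|x_p-w\|}{t}\quad\forall w\in C.$$

*Proof* Put $z_p=u$, let $z_{n+1}$ minimize $g+\|\cdot-z_n\|^2/(2\lambda_n)$ over $C$, and put $z=z_q$. Then $(z_n-z_{n+1})/\lambda_n\in\nabla g(z_{n+1})+N_C(z_{n+1})$. Therefore, for $w\in C$,
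$$2\lambda_n(g(z_{n+1})-g(w))+\|z_n-z_{n+1}\|^2\le\|z_n-w\|^2-\|z_{n+1}-w\|^2. \tag{2.3}$$
Taking $w=z_n$ and using (2.1), we obtain
$$\sigma(z_{n+1})\le\frac{\|z_n-z_{n+1}\|}{\lambda_n}\le\sigma(z_n),\qquad g(z_n)-g(z_{n+1})\ge\lambda_n\sigma(z_{n+1})^2. \tag{2.4}$$
So $\sigma(z)\le\sigma(u)$ and $\|z-u\|\le t\sigma(u)$. Now add Lemma 2.1(ii) at the point $z_{n+1}$ to (2.3) with $w=x_n$. The function values cancel, and
$$\|x_{n+1}-z_{n+1}\|^2\le\|x_n-z_n\|^2+\lambda_n^2\delta_n^2.$$
Summing proves (i).

For (ii), take $u=x_p$. The first two inequalities follow from (i) and (2.4). Put $s=\sigma(z)$. By (2.4),
$$g(z_{n+1})\ge g(z)+s^2\sum_{n<j<q}\lambda_j,\qquad\|z_n-z_{n+1}\|\ge\lambda_ns.$$
Summing (2.3) thus gives
$$t^2s^2\le\|x_p-w\|^2-\|z-w\|^2+2t(g(w)-g(z)).$$
Since $g(w)-g(z)\le\sigma(w)\|z-w\|$, the right side is at most $\|x_p-w\|^2+t^2\sigma(w)^2$. ∎

The last lemma is a simple case of the polynomial bound for spherical codes [22].

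**Lemma 2.3** *If $u_1,\dots,u_k\in\mathbb R^d$ are unit vectors with $\langle u_i,u_j\rangle\le\frac1{2d}$ for $i\ne j$, then $k\le4d$.*

*Proof* Put $G_{ij}=\langle u_i,u_j\rangle$ and $\gamma=\frac1{2d}$. The matrix $G$ is positive semidefinite, with trace $k$ and rank at most $d$. Hence $\sum G_{ij}\ge0$ and $\sum G_{ij}^2\ge k^2/d$. In the following sum the off-diagonal terms are nonpositive, so
$$2k\ge\sum_{i,j}(G_{ij}+1)(G_{ij}-\gamma)\ge\frac{k^2}d-\gamma k^2=\frac{k^2}{2d}.\qquad∎$$

## 3 Main result

In this section, $\Omega=\operatorname{argmin}_Cg$ is assumed to be nonempty, and $g^*=\min_Cg$. The letter $\delta$ denotes $\delta_n$ at the current iterate.

The rule is built from a recursive procedure called a *sweep*, whose purpose is to halve $\delta$. It depends on an integer $m\ge2$, and we put $\mu=2^{-m}$. Every iteration starts from the result of the preceding one; no iterate is rejected.

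**Sweep.** Let $\tau$, the *level* of the sweep, be the value of $\delta$ at its start.

- A *move of size $\lambda$* begins with one iteration of (1.2) with step size $\lambda$. Then, as long as $\delta>m\tau$, a new sweep is executed. These sweeps are the *children* of the move.
- A *block of size $\lambda$* consists of $m^5$ moves of size $\lambda$.
- A block from $x_p$ to $x_q$ *passes* if $g(x_p)-g(x_q)\ge\tau^2t/16$, where $t$ is its duration, children included. Otherwise it *fails*.

The sweep has three parts.

1. *Growth.* Execute blocks of sizes $\mu(1+m^{-4})^j$, $j=0,1,2,\dots$, until one fails.
2. *Halving.* While the last block had size greater than $\mu$, execute a block of half that size.
3. *Final iteration.* Make one iteration with step size $m^4\mu$.

**The step size rule.** Run stages $m=2,4,8,\dots$ in succession. Stage $m$ executes sweeps with parameter $m$, one after another, as long as $\delta>2^{-m/2}$ when the next sweep is due. The stage and its unfinished sweeps are abandoned just before any iteration that would give the stage more than $m^{60d}$ iterations, or quadratic length greater than $2^{m/2}$.

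A stage may be empty. If only finitely many iterations are made altogether, we continue the sequence as a constant one. The only problem parameter supplied to the rule is $d$.

**Theorem 3.1** *Let $C\subset\mathbb R^d$ be closed and convex, let $g:\mathbb R^d\to\mathbb R$ be convex with $L$-Lipschitz gradient, and assume that $\Omega\ne\emptyset$. Let $\{x_n\}$ be generated by (1.2) from $x_0\in C$ with the above rule, and put*
$$B=2+\max\{L,\ \|\nabla g(x_0)\|,\ \operatorname{dist}(x_0,\Omega)\}.$$
*Then $\{x_n\}$ converges to a point $x^*\in\Omega$. For every $\varepsilon\in(0,1)$ there is an index*
$$k\le N(\varepsilon):=\Bigl[2^{22}\Bigl(d+\log_2\frac B\varepsilon\Bigr)\Bigr]^{60d}$$
*such that $g(x_k)-g^*\le\varepsilon$ and $\delta_k\le\varepsilon$.*

*Proof* We first prove three claims for a fixed $m$ with
$$m\ge2^{20}d,\qquad L\le2^{m/2}.$$
These conditions imply $m^9\mu\le2^{-m/2}\le1/L$. In Claims 1 and 2, sweeps run without interruption.

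Consider a sweep that starts at a point $a$ with level $\tau>0$. We call $\Theta\in[m^9\mu,2^m]$ a *horizon* of this sweep if there is $w\in C$ with
$$\sigma(w)\le\tau/8,\qquad\|a-w\|\le\Theta\tau.$$
We call a move of size $\lambda$ in this sweep *regular* if it terminates, has at most $2m$ children, each of which has a horizon, and satisfies
$$t\le m^3\lambda,\qquad h^2\le2m^2\lambda^2\tau^2.$$

**Claim 1.** *A sweep with level $\tau$ and horizon $\Theta$ terminates with $\delta\le\tau/2$. It satisfies $t\le37\Theta$ and $h\le144m^{-7/2}\Theta\tau$. All its moves are regular and have size at most $2^m$.*

Horizons are bounded below by $m^9\mu$. So, by induction on $\lfloor\log_2(\Theta/(m^9\mu))\rfloor$, we may assume the claim for sweeps with a horizon at most $\Theta/2$.

Each move of our sweep, and its final iteration, starts with $\delta\le m\tau$. By Lemma 2.1(iv), a move of size at most $1/L$ has no children and is regular.

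We go through the moves in order. Suppose that those completed so far are regular. Then each completed block of size $\lambda$ satisfies
$$m^5\lambda\le t\le m^8\lambda,\qquad h\le\sqrt2\,m^{7/2}\lambda\tau. \tag{3.1}$$
Consider the latest growth block that has started or is about to start. Let $\Lambda$ be its size, $b$ its starting point, and $T$ the duration from $a$ to $b$. The squares of the block sizes so far have sum at most $(m^4/2+2)\Lambda^2$. The final iteration contributes at most $m^{10}\mu^2\tau^2$ to $h^2$. Thus the completed moves, together with the final iteration if it has been made, satisfy
$$h\le2m^{11/2}\Lambda\tau. \tag{3.2}$$

*(a) The sizes are bounded.* Suppose that $\Lambda\ge2\mu$. All blocks before $b$ passed, and their sizes sum to $m^4(\Lambda-\mu)$. Hence
$$g(a)-g(b)\ge\frac{\tau^2T}{16},\qquad T\ge\frac{m^9\Lambda}2. \tag{3.3}$$
By (3.2), the stretch from $a$ to $b$ has $h\le T\tau/8$. With $w$ as in the definition of the horizon, (2.2) gives $\|b-w\|\le\Theta\tau+T\tau/4$. By (2.1),
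$$\frac{\tau^2T}{16}\le\tau\|a-w\|+\frac\tau8\|b-w\|\le\frac98\Theta\tau^2+\frac{\tau^2T}{32}.$$
It follows that
$$T\le36\Theta,\qquad\Lambda\le72m^{-9}\Theta\le2^m. \tag{3.4}$$
If $\Lambda<2\mu$, there have been no children, so $T=m^9(\Lambda-\mu)\le\Theta$, and (3.4) holds again. In particular, there are at most $2m$ halving blocks.

*(b) The shadows of completed blocks have small slope.* Consider a growth block of size $\lambda$. By Lemma 2.2(i) with $u=a$, and by (3.2), its starting point is within $2m^{11/2}\lambda\tau$ of a point of slope at most $\tau$. By Lemma 2.2(ii) and (3.1), its shadow $z$ satisfies
$$\sigma(z)\le(1+2\sqrt m)\tau\le m\tau/8. \tag{3.5}$$
For the growth block $x_p,\dots,x_q$ that fails, we also have
$$t\sigma(z)^2\le g(x_p)-g(x_q)+\delta_q\|x_q-z\|\le\frac{\tau^2t}{16}+m\tau h.$$
By (3.1), this gives $\sigma(z)^2\le(\frac1{16}+\sqrt{2/m})\tau^2$.

Now consider a halving block of size $\lambda$ with shadow $z$, and let $z^-$ be the shadow of the preceding block. Lemma 2.2(ii) with $w=z^-$ gives
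$$\sigma(z)\le\sigma(z^-)+\frac{2\sqrt2\,m^{7/2}\lambda\tau}{m^5\lambda}\le\sigma(z^-)+3m^{-3/2}\tau.$$
There are at most $2m$ such increments. Therefore
$$\sigma(z)\le\tau/3\quad\text{for the failed growth block and all completed halving blocks.} \tag{3.6}$$

*(c) The next move is regular.* Let $\lambda$ be its size. We may assume that $\lambda>1/L$, so it is not in the first block. The preceding block has size at most $2\lambda$. By (3.1), (3.5) and (3.6), the current block starts within $2\sqrt2\,m^{7/2}\lambda\tau$ of a point of slope at most $m\tau/8$.

We show by induction over the children that each child halves $\delta$ and has quadratic length at most $720\lambda\tau$. Assume this for the first $k-1$ children, and let the $k$th child have level $\tau'$. By Lemma 2.1(iii),
$$m\tau<\tau'\le2^{2-k}\lambda Lm\tau. \tag{3.7}$$
Since $\lambda L\le2^{3m/2}$, we have $k\le2m$. So the part of the move already executed satisfies
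$$h^2\le m^2\lambda^2\tau^2+2m(720\lambda\tau)^2\le2m^2\lambda^2\tau^2, \tag{3.8}$$
because $2\cdot720^2\le2^{20}$. Hence the executed part of the current block has $h\le\sqrt2\,m^{7/2}\lambda\tau$. By Lemma 2.2(i), the child starts within $5m^{7/2}\lambda\tau$ of a point of slope at most $m\tau/8<\tau'/8$.

Put $\Theta'=5m^{7/2}\lambda\tau/\tau'$. By (3.7) and (3.4),
$$m^9\mu\le1/L\le\Theta'\le5m^{5/2}\lambda\le\Theta/2.$$
So $\Theta'$ is a horizon of the child, and Claim 1 applies to it. The child halves $\delta$, has duration at most $37\Theta'$, and has quadratic length at most $144m^{-7/2}\Theta'\tau'=720\lambda\tau$. This completes the induction over the children.

Thus the move has at most $2m$ children, and (3.8) holds for the whole move. The levels of the children exceed $m\tau$ and decrease by a factor of at least two, so $\sum1/\tau'\le2/(m\tau)$. The duration of the move is therefore at most $\lambda+370m^{5/2}\lambda\le m^3\lambda$. The move is regular.

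*(d) The end of the sweep.* By (a) and (c), the sweep terminates. By (3.1) and (3.4), its duration is at most
$$T+2m^8\Lambda+m^4\mu\le37\Theta.$$
The bound on $h$ follows from (3.2) and (3.4). The last block has size at most $\mu$, and $m^4\mu L\le1$. Applying Lemma 2.1(iv) to the final iteration and the shadow of the last block, we get
$$\delta\le\frac\tau3+\frac{2\sqrt2\,m^{7/2}\mu\tau}{m^4\mu}\le\frac\tau2.$$
This proves Claim 1.

**Claim 2.** *Let $S_1,\dots,S_{k+1}$ be sweeps such that $S_1$ has a horizon and each $S_{i+1}$ is a child of a move of $S_i$. Then $k\le4d$.*

Claim 1 applies to all these sweeps. For $i\le k$, let $a_i,\tau_i,\Lambda_i,b_i,T_i$ be the quantities defined above for $S_i$, at the moment when $S_{i+1}$ is called. A move with a child has size greater than $1/L$, so $\Lambda_i\ge2\mu$. By (2.1) and (3.3),
$$\ell_i:=\|a_i-b_i\|\ge\frac{\tau_iT_i}{16}\ge\frac{m^9\Lambda_i\tau_i}{32}. \tag{3.9}$$
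Put $u_i=(a_i-b_i)/\ell_i$ and $h_i=2m^{11/2}\Lambda_i\tau_i$. Then $h_i\le\ell_i/m$.

We first show that $S_{i+1}$ stays close to $b_i$. Let $y$ be any iterate visited during $S_{i+1}$. By (3.2), the stretch from $a_i$ to $y$ has quadratic length at most $h_i$. By (3.1), the stretch from $b_i$ to $y$ has duration at most $2m^8\Lambda_i$. Lemma 2.2(i) gives a point $z$ with $\sigma(z)\le\tau_i$ and $\|b_i-z\|\le h_i$. Applying (2.2) with $u=z$ to the stretch from $b_i$ to $y$, we obtain
$$\|y-b_i\|\le3h_i+2m^8\Lambda_i\tau_i\le3m^8\Lambda_i\tau_i\le\frac{96}m\ell_i. \tag{3.10}$$

Now let $i<j\le k$. By (3.10) with $y=a_j$, the unit vector $e=(a_i-a_j)/\|a_i-a_j\|$ is defined, and $\|e-u_i\|\le192/m$. Apply (2.2) with $u=a_i$ to the stretch from $a_j$ to $b_j$:
$$\|a_i-a_j\|+\ell_j\langle e,u_j\rangle=\langle e,a_i-b_j\rangle\le\|a_i-b_j\|\le\|a_i-a_j\|+h_j+T_j\tau_i.$$
Since $\tau_j>m\tau_i$, (3.9) gives $T_j\tau_i\le16\ell_j/m$. Hence $\langle e,u_j\rangle\le17/m$, and
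$$\langle u_i,u_j\rangle\le\frac{209}m\le\frac1{2d}.$$
Lemma 2.3 proves Claim 2.

**Claim 3.** *Suppose that stage $m$ starts with $\delta\le2^{m/2}$, at distance $R\le2^{m/3}$ from $\Omega$. Put $r=R+2^{-m/4}$. Then the stage is not abandoned, it ends with $\delta\le2^{-m/2}$, and its quadratic length is at most $r/m$.*

Run the stage without the abandonment test, and consider its outermost sweeps in order. Suppose that those completed so far have each halved $\delta$, and have total quadratic length at most $r/m$. The next one has level $\tau\in(2^{-m/2},2^{m/2}]$. By (2.2), it starts within $2r$ of $\Omega$. Since $m^9\mu\le2r/\tau\le2^m$, it has the horizon $2r/\tau$. By Claim 1, it halves $\delta$ and has $h\le288m^{-7/2}r$. There can be at most $m$ such halvings, so the total quadratic length stays at most $288m^{-3}r\le r/m$, and the induction continues.

It remains to count iterations. By Claim 1, each sweep has at most $2m^5+1$ growth blocks and $2m$ halving blocks. It therefore makes at most $3m^{10}$ iterations outside its children, and it has at most $6m^{11}$ children. By Claim 2, the number of iterations in the stage is at most
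$$m\cdot3m^{10}\sum_{k=0}^{4d}(6m^{11})^k\le(6m^{11})^{4d+1}\le m^{60d}.$$
Neither condition for abandonment is met. This proves Claim 3.

**Completion of the proof.** Let $m$ be a power of two with $m\ge2^{20}(d+\log_2B)$. Then $B\le2^{m/16}$. Let $x_p$ be the starting point of stage $m$, and put
$$R_m=\operatorname{dist}(x_p,\Omega),\qquad r_m=R_m+2^{-m/4}.$$
Each earlier stage $m'$, abandoned or not, has quadratic length at most $2^{m'/2}$. By (2.2),
$$R_m\le\|x_p-P_\Omega x_0\|\le B+2\cdot2^{m/4}\le3\cdot2^{m/4}.$$
Consequently $\delta_p\le\|\nabla g(x_0)\|+L\|x_p-x_0\|\le2^{m/2}$, and Claim 3 applies. By (2.1) and (2.2), the last point $x_q$ of the stage satisfies
$$\delta_q\le2^{-m/2},\qquad g(x_q)-g^*\le2^{-m/2}\cdot2r_m\le2^{-m/8}. \tag{3.11}$$
Moreover, $q\le2m^{60d}$. Choosing the least power of two with $m\ge2^{20}(d+\log_2(B/\varepsilon))$ proves the complexity bound.

Claim 3 and (2.2) also give $r_{2m}\le(1+1/m)r_m$. Hence the quadratic lengths of stages $m,2m,4m,\dots$ have sum at most $r_m$, and
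$$\|x_n-P_\Omega x_p\|\le2r_m\qquad\forall n\ge p. \tag{3.12}$$
So $\{x_n\}$ is bounded. By (3.11) and compactness, $r_m\to0$. Then (3.12) shows that $\{x_n\}$ is a Cauchy sequence whose limit lies in $\Omega$. ∎

**Corollary 3.2** *Under the assumptions of Theorem 3.1, for all large $n$,*
$$\min_{k\le n}g(x_k)-g^*\le2^{-n^{1/(60d)}/32}.$$
*Suppose in addition that on each bounded subset of $C$ there is an error bound $\operatorname{dist}(x,\Omega)\le M(g(x)-g^*)^\alpha$ with some $M,\alpha>0$. Then there is $c>0$, depending on the problem, such that*
$$\|x_n-x^*\|\le\exp\bigl(-c\,n^{1/(60d)}\bigr)\quad\text{for all large }n.$$

*Proof* Let $m$ be the largest power of two with $2m^{60d}\le n$. Then $m\ge n^{1/(60d)}/4$, and stage $m$ has ended by iteration $n$. The first assertion follows from (3.11). Under the error bound, (3.11) gives $R_{2m}\le M2^{-\alpha m/8}$, and (3.12) gives $\|x_n-x^*\|\le4r_{2m}$. ∎

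## 4 Applications

We return to the SFP (1.1), with $H=\mathbb R^d$ and an arbitrary real Hilbert space $K$. Put
$$\gamma=\inf_{x\in C}\operatorname{dist}(Ax,Q),\qquad\Gamma=\{x\in C:\operatorname{dist}(Ax,Q)=\gamma\}.$$
If (1.1) is consistent, then $\gamma=0$ and $\Gamma$ is its solution set. We take $g(x)=\frac12\|(I-P_Q)Ax\|^2$. Its value is a by-product of computing its gradient, so the rule needs no extra applications of $A$, $A^*$, $P_C$ or $P_Q$.

**Theorem 4.1** *Let $C\subset\mathbb R^d$ and $Q\subset K$ be nonempty, closed and convex, let $A:\mathbb R^d\to K$ be linear and nonzero, and assume that $\Gamma\ne\emptyset$. Let*
$$x_0\in C,\qquad x_{n+1}=P_C\bigl(x_n-\lambda_nA^*(I-P_Q)Ax_n\bigr),$$
*with the step size rule of Section 3. Define $B$ and $N$ as in Theorem 3.1, with $L=\|A\|^2$ and $\Omega=\Gamma$. Then:*

(i) *$\{x_n\}$ converges to a point $x^*\in\Gamma$;*

(ii) *for each $\varepsilon\in(0,1)$, some $k\le N(\varepsilon^2/2)$ satisfies $\operatorname{dist}(Ax_k,Q)\le\gamma+\varepsilon$;*

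(iii) *if $K$ is finite-dimensional and $C$, $Q$ are semialgebraic, then $\|x_n-x^*\|\le\exp(-c\,n^{1/(60d)})$ for some $c>0$ and all large $n$.*

*Proof* Parts (i) and (ii) follow from Theorem 3.1, since $g^*=\gamma^2/2$. In (iii), the functions $g-g^*$ and $\operatorname{dist}(\cdot,\Gamma)$ are continuous and semialgebraic, and they have the same zeros on $C$. The Łojasiewicz inequality [23, Section 2.6] says that, on a compact semialgebraic set, each of two such functions is bounded by a constant times a positive power of the other. We apply it on the intersection of $C$ with a closed ball, and then use Corollary 3.2. ∎

The regularized method of [5] and the viscosity method of [4] also select a particular solution. Our bound allows an exponentially small regularization parameter, so the nearest solution can be selected with the same form of complexity bound.

**Theorem 4.2** *Let $C$, $g$ and $\Omega$ be as in Theorem 3.1, and let $x_0\in C$ and $u\in\mathbb R^d$. In stage $m$ of the rule, replace $g$ by*
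$$g_m=g+\tfrac12\,2^{-m/4}\|\cdot-u\|^2,$$
*and start the stage with $\delta$ equal to the norm of $\nabla g_m$ at the current point. Then $x_n\to P_\Omega u$. For each $\varepsilon\in(0,1)$, some $k\le N(\varepsilon)$ satisfies $g(x_k)-g^*\le\varepsilon$, where now*
$$B=2+\max\{L,\ \|\nabla g(x_0)\|,\ \|x_0-u\|,\ \operatorname{dist}(u,\Omega)\}.$$

*Proof* Let $y_m$ minimize $g_m$ over $C$. The inequality $g_m(y_m)\le g_m(P_\Omega u)$ gives $\|y_m-u\|\le\operatorname{dist}(u,\Omega)$ and $g(y_m)\to g^*$. Hence $y_m\to P_\Omega u$.

Let $R_m$ be the distance from the starting point of stage $m$ to $y_m$. We have $R_2\le2B$, and (2.2) gives $R_{2m}\le R_m+2^{m/2}+2B$. So, for $m\ge2^{20}(d+\log_2B)$,
$$R_m\le2B\log_2m+2\cdot2^{m/4}\le3\cdot2^{m/4}.$$
The gradient of $g_m$ is $B$-Lipschitz, and $\|\nabla g_m(x_0)\|\le2B$. Thus the stage starts with $\delta\le2B+B(R_m+2B)\le2^{m/2}$, and Claim 3 applies to $g_m$.

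By strong convexity, the last point $x_q$ of the stage satisfies $\|x_q-y_m\|\le2^{m/4}\delta_q\le2^{-m/4}$. Therefore
$$R_{2m}\le2^{-m/4}+\|y_m-y_{2m}\|\to0.$$
By Claim 3 and (2.2), all iterates of stage $m$ are within $2R_m+2^{-m/4}$ of $y_m$. Hence $x_n\to P_\Omega u$. Finally, by (2.1),
$$g(x_q)\le g_m(y_m)+2^{-3m/4}\le g^*+\tfrac12\,2^{-m/4}B^2+2^{-3m/4}\le g^*+2^{-m/8}.$$
We choose $m$ as in the proof of Theorem 3.1. ∎

**Corollary 4.3** *If $H=\mathbb R^d$ and the SFP (1.1) is consistent, then the method of Theorem 4.2 with $u=0$ converges to its minimum-norm solution. It reaches $\operatorname{dist}(Ax_k,Q)\le\varepsilon$ for some $k\le N(\varepsilon^2/2)$.*

## 5 Examples

The following examples show the roles of long steps, of the gradient structure and of the dimension.

**Example 5.1** (Short steps) Let $A=I$ on $\mathbb R^2$, $C=\mathbb R\times\{0\}$ and $Q=\{(s,y):y\ge s^2\}$. The only solution is the origin. The function $\phi(s)=g(s,0)$ is convex, with $0\le\phi(s)\le s^4/2$. Hence $0\le\phi'(s)\le\phi(2s)/s\le8s^3$ for $s>0$.

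Run (1.2) from $(1/4,0)$ with any step sizes $\lambda_n\le1$, such as (1.3), and write $x_n=(s_n,0)$. Then $s_n(1-8s_n^2)\le s_{n+1}\le s_n$, which gives $s_{n+1}^{-2}\le s_n^{-2}+48$. So
$$\|x_n\|\ge(16+48n)^{-1/2}.$$
With our rule, Theorem 4.1(iii) shows that $\|x_n\|$ decays faster than every power of $1/n$.

**Example 5.2** (A split common fixed point problem) In [4], $P_Q$ may be replaced by a firmly nonexpansive mapping $T$ such that $\|(I-T)x\|$ is convex. Theorem 4.1(ii) does not extend to that setting, for any step size rule.

Identify $\mathbb R^2$ with $\mathbb C$, take $A=I$ and $C=\mathbb R^2$, and let $(I-T)x=\cos\varphi\,e^{i\varphi}x$ with $0<\varphi<\pi/2$. Then $2T-I$ is an isometry, so $T$ is firmly nonexpansive. For every real $\lambda$,
$$\|x-\lambda(I-T)x\|\ge\sin\varphi\,\|x\|.$$
Given $n\ge1$, choose $\cos^2\varphi=1/(n+1)$ and $\|x_0\|=1$. Whatever the step sizes, the iteration $x_{k+1}=x_k-\lambda_k(I-T)x_k$ satisfies
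$$\|x_k-Tx_k\|\ge(e(n+1))^{-1/2}\qquad\forall k\le n.$$

**Example 5.3** (Large dimension) This is the classical chain construction; compare [14]. Let $C=\mathbb R^d$, $Q=\{d^{-1/2}e_1\}$, $x_0=0$ and
$$A(\xi_1,\dots,\xi_d)=(\xi_1,\ \xi_2-\xi_1,\ \dots,\ \xi_d-\xi_{d-1}).$$
Then $\|A\|\le2$, and the solution $d^{-1/2}(1,\dots,1)$ has norm one. For any step sizes, $x_k\in\operatorname{span}\{e_1,\dots,e_k\}$. So, for $k<d$, the coordinates of $Ax_k-d^{-1/2}e_1$ sum to $-d^{-1/2}$, and $\operatorname{dist}(Ax_k,Q)\ge1/d$. Hence no polylogarithmic bound can hold uniformly in $d$.

## 6 Conclusion

In each fixed dimension, the gradient projection method can solve every smooth convex problem that has a minimizer to accuracy $\varepsilon$ in value within a polylogarithmic number of iterations. Only the step sizes are changed, and the Lipschitz constant need not be known. For the SFP with finite-dimensional domain, this means that the polynomial rates of the CQ algorithm come from the usual step sizes and not from its search directions.

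The constants and the exponent $60d$ have not been optimized. We do not know whether the exponent must grow with $d$, or whether some step size rule gives linear convergence in every fixed dimension.
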